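# Recovering Clusters from Noisy Contrastive Embeddings with Average Linkage: Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Many entity-resolution pipelines train an embedding with a contrastive loss and then run average linkage on cosine distances. The usual justification assumes that no pair of points is misplaced, and a well-known example shows that a vanishing fraction of misplaced pairs can ruin the dendrogram. We determine when the unmodified algorithm survives such errors. (i) For any bounded dissimilarity and any fixed separation margin, adversarial outliers displace only a proportional number of points. (ii) For cosine distance, suppose that the number of pairs violating a separation $r<s$ is at most $\varepsilon$ times the number of same-cluster pairs. The worst-case relative error of a horizontal cut is then of order $\varepsilon$, $\sqrt\varepsilon$ or $1$, and we find the two curves in the $(r,s)$-plane that divide these regimes. (iii) With $k$ clusters and temperature $\tau\to0$, an InfoNCE loss of at most $e^{-m/\tau}$ forces dendrogram purity to tend to one if $m>(3k-4)/(5k-7)$, and does not if $m$ is below this value.

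## 1 Introduction

Average linkage (Sokal and Michener, 1958) builds a hierarchy by repeatedly merging the two groups with the smallest mean distance. It never undoes a merge, so an early mistake enters all later comparisons. This paper studies how far such mistakes spread.

**Clustering Learned Embeddings.** Schnoering, Bresson and Vazirgiannis (2026) group Bitcoin addresses into users in three steps. They train a graph neural network with the InfoNCE loss, run average linkage on the embeddings, and cut the dendrogram at a height $\lambda$. Their analysis rests on a perfect-cut criterion: if all distances within clusters are at most $r$ and all distances between clusters are at least $s>r$, then any cut between $r$ and $s$ is correct.

**Imperfect Separation.** As those authors point out, real embeddings do not meet this criterion. Inputs of a CoinJoin transaction, for example, belong to different users but often stay close after training. What can be observed is a small loss, together with distance distributions that are mostly separated. Two questions follow. Do these distributions control the errors of the cut? Does the loss control the purity of the dendrogram?

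**The Matched-Pairs Obstruction.** Without further assumptions the first answer is no. Balcan, Liang and Gupta (2014) give each point one very close partner in a wrong cluster. Single, complete and average linkage all merge the partners first and never recover. Those authors therefore replace the algorithm. We keep it, and find the exact separation at which such failures become impossible.

**Contributions.**

1. We prove that average linkage tolerates adversarial outliers at every positive margin, with no triangle inequality (Lemma 1 and Theorem 2).
2. We find the worst-case order of the error of a horizontal cut for all $0<r<\lambda<s\le1$ (Theorem 3). The constants do not depend on the dimension or on the number and sizes of the clusters. Single and complete linkage fail throughout this range (Proposition 4).
3. We find, for every number of clusters, the critical exponent at which a small InfoNCE loss certifies the dendrogram (Theorem 5).

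## 2 Related Work

**Robust Hierarchical Clustering.** Balcan, Blum and Vempala (2008) introduced $\nu$-strict separation: after a fraction $\nu$ of the points is deleted, each point is closer to all of its own cluster than to any other point. They and Balcan et al. (2014) designed new algorithms for this model and its extensions. Hennig (2008) and Ackerman et al. (2013) study how added points affect classical methods. Mazumder, Roy and Rathore (2026) study Hamming-type stability of the single-linkage ultrametric.

**Guarantees for Average Linkage.** Average linkage recovers strictly separated clusters (Balcan et al., 2008). Other guarantees concern hierarchical objective functions (Cohen-Addad et al., 2019; Moseley and Wang, 2023), or the cohesion and separation of the output (Laber and Batista, 2024). They do not bound the distance to a reference partition in terms of the number of violations of separation.

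**Guarantees for Contrastive Learning.** A small contrastive loss is known to yield good linear classifiers under suitable assumptions (Saunshi et al., 2019; HaoChen et al., 2021). Such classifiers are fitted with labels, and an error on one point does not propagate through later merges. We know of no earlier bound on the purity of the average-linkage dendrogram in terms of the loss.

## 3 Methodology

### 3.1 Average Linkage and Horizontal Cuts

Let $V$ be a set of $n$ points. A *dissimilarity* is a symmetric function $d\ge0$ on $V\times V$ that vanishes on the diagonal. We write $d(A,A')$ for its mean over $A\times A'$. Average linkage starts from singletons and repeatedly merges two groups that minimize $d(A,A')$. This value is the *height* of the merge. Ties are broken arbitrarily. The groups that appear during the run are the *nodes* of the dendrogram.

Heights never decrease, since each new distance is an average of old ones. The *cut* $\mathcal P_h$ is the partition left by all merges of height less than $h$, and its members are called *blocks*. It has two basic properties.

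- **(F1)** Distinct blocks of $\mathcal P_h$ are at distance at least $h$.
- **(F2)** In a block of $\mathcal P_h$ with at least two points, the mean distance between distinct points is less than $h$. Indeed, each such pair is joined by exactly one merge.

### 3.2 Embeddings and Contrastive Loss

Let $\mathcal C=\{C_1,\dots,C_k\}$ be the reference partition, with $n_a=|C_a|$. An *embedding* $g$ maps $V$ to unit vectors of any dimension. Its cosine distance is $d(x,y)=1-\langle g(x),g(y)\rangle\in[0,2]$.

For the loss we assume $k\ge2$ and $n_a\ge2$, and use the sampling scheme of Schnoering et al. (2026). A cluster $C_a$ is drawn with probability $\alpha n_a/n+(1-\alpha)/k$, where $0\le\alpha<1$. The anchor $x$ and the positive $x^+$ are distinct uniform points of $C_a$. Each of $p$ independent negatives $y_i$ is a uniform point of a uniformly chosen other cluster. The InfoNCE loss (van den Oord et al., 2018) is

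$$\mathcal L=\mathbb E\log\Big(1+\sum_{i=1}^p e^{(d(x,x^+)-d(x,y_i))/\tau}\Big).$$

### 3.3 Measuring Errors

An unordered pair of distinct points is *positive* if both lie in one cluster, and *negative* otherwise. Given $r<\lambda<s$, a pair is *bad* if it is positive with $d>r$ or negative with $d<s$. We use three counts:

- $P$ is the number of positive pairs.
- $B$ is the number of bad pairs.
- $E$ is the number of positive pairs separated by $\mathcal P_\lambda$, plus the number of negative pairs joined by it.

The perfect-cut criterion says that $B=0$ implies $E=0$.

To define *dendrogram purity* $\mathrm{DP}$ (Heller and Ghahramani, 2005), draw a uniform point and then a uniform other point of its cluster. Take the smallest node containing both. Then $\mathrm{DP}$ is the expected fraction of this node that belongs to their cluster.

## 4 Theoretical Guarantees

All guarantees hold for every tie-breaking rule. The proofs are in Appendix A.

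**Notation.** For a nonempty set $C\subseteq V$, the *mixing* at height $h$ is

$$M(h)=\sum_{X\in\mathcal P_h}\min\big(|X\cap C|,\,|X\setminus C|\big).$$

It is zero at $h=0$ and nondecreasing in $h$. The symbol $\triangle$ denotes symmetric difference.

### 4.1 Results

A single outlier can pull together points from opposite sides of $C$. The resulting mixed group then acts as a larger outlier. Our first result says that this cascade has a bounded total effect.

**Lemma 1.** *Let $d$ be any dissimilarity and let $O\subseteq V$. Suppose that $d(x,y)\ge\sigma$ for all $x\in C\setminus O$ and $y\notin C\cup O$. Then, for $0\le h<\sigma$,*

$$M(h)\le3\Big(\frac{\sigma}{\sigma-h}\Big)^{10}|O|.$$

The proof follows the run through a bounded number of height intervals. Within one interval, a plurality argument controls arbitrarily many merges at once. The same idea applies when the separation threshold varies from point to point.

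**Theorem 2.** *For every $m\in(0,2]$ there is a constant $K(m)$ with the following property. Let $d$ be a dissimilarity with values in $[0,2]$, let $O\subseteq V$, and suppose that*

$$d(x,y)\ge d(x,x')+m\qquad\text{for all }x,x'\in C\setminus O,\quad y\notin C\cup O.$$

*Then some node $X$ satisfies $|X\triangle C|\le K(m)|O|$. The constant cannot be chosen independently of $m$.*

Distances involving $O$ are arbitrary, as are distances between points outside $C$.

We next allow violations to be spread over all points, as in the matched-pairs example. Fix $r,\lambda,s$. For $0<\varepsilon\le1$, let $\mathcal E(\varepsilon)$ be the supremum of $E/P$ over all embeddings, reference partitions and tie-breaking rules with $P\ge1$ and $B\le\varepsilon P$. Define

$$s_1(r)=r\Big(2-r+\sqrt{(1-r)(2-r)}\Big),\qquad s_2(r)=2r(2-r).$$

**Theorem 3.** *Let $d$ be cosine distance and let $0<r<\lambda<s\le1$. The following hold, with $K$ and all implied constants depending only on $r,\lambda,s$.*

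1. *If $s>s_2(r)$, then $E\le KB$ always, and $\mathcal E(\varepsilon)=\Theta(\varepsilon)$.*
2. *If $s_1(r)<s\le s_2(r)$, then $E\le K(B+\sqrt{BP})$ always, and $\mathcal E(\varepsilon)=\Theta(\sqrt\varepsilon)$.*
3. *If $s\le s_1(r)$, then $\mathcal E(\varepsilon)=\Theta(1)$, and in fact $\mathcal E(\varepsilon)\ge1$.*

For $r=0.2$ the transitions occur at $s=0.6$ and $s=0.72$. As $r\to0$, the critical ratios $s/r$ tend to $2+\sqrt2$ and $4$.

The theorem also covers the refinement procedure of Schnoering et al. (2026), which clusters each cell of a coarse partition separately. Summing over cells and applying Cauchy–Schwarz gives the same bounds for pairs inside cells. The only other errors are positive pairs that the coarse partition has already separated.

The perfect-cut criterion holds equally for single, complete and average linkage. Noise distinguishes them.

**Proposition 4.** *For single linkage and for complete linkage, and for all $0<r<\lambda<s\le1$, there are instances on the unit circle with $B/P$ arbitrarily small and $E\ge P/2$.*

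Our last result assumes nothing about the embedding except its loss. Put

$$\ell(m)=\log\big(1+pe^{-m/\tau}\big),\qquad m_k=\frac{3k-4}{5k-7}.$$

Thus $\ell(m)$ is the loss when every negative is farther from the anchor than the positive by exactly $m$.

**Theorem 5.** *Let $k\ge2$, $p\ge1$, $\tau>0$ and $0\le\alpha<1$.*

1. *For $m_k<m\le1$, every embedding of every partition into $k$ clusters satisfies*
$$1-\mathrm{DP}\le Kk\Big(\frac{\mathcal L}{(1-\alpha)\,\ell(m)}\Big)^{1/3},$$
*where $K$ depends only on $m-m_k$.*
2. *For every $\epsilon>0$, there is an instance with $k$ clusters such that $\mathcal L\le\ell(m_k)+\epsilon$ and $\mathrm{DP}\le\frac12+\epsilon$.*

Fix $k,p,\alpha$ and let $\tau\to0$. If $m>m_k$, then $\mathcal L\le e^{-m/\tau}$ forces $\mathrm{DP}\to1$, by part 1 applied with a smaller margin. If $m<m_k$, part 2 shows that it does not. The critical exponents are $2/3,\,5/8,\,8/13,\dots$, and they decrease to $3/5$. The required loss is attainable, since mapping the clusters to orthogonal vectors gives $\mathcal L=\ell(1)$.

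### 4.2 Related Work

The closest results are those of Balcan et al. (2008, 2014). Theorem 2 concerns their $\nu$-strict separation model with an added margin. Their algorithms need no margin and have better error constants, but they are designed for the task. The later one takes the noise levels as input and runs in time $O(n^{\omega+1})$, where $\omega$ is the matrix multiplication exponent. Theorem 2 shows that ordinary average linkage is already robust once there is a margin, and that it needs one.

The examples for Theorems 3(3) and 5(2) use the matched-pairs idea of Balcan et al. (2014). What is new is their extremal realization on the sphere, and the proof that no sequence of merges causes failure at a larger separation.

## Conclusion and Limitations

Average linkage does not need uniform separation. Above explicit thresholds, its errors are controlled by the number of bad pairs or by the contrastive loss, and below them this control is lost.

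The thresholds are exact, but the multiplicative constants are large and unoptimized. We do not claim that the factor $k$ or the exponent $1/3$ in Theorem 5 is optimal. The examples for Theorems 3(3) and 5(2) use a growing dimension. Theorem 3 takes the cut height as given, so it does not justify choosing it by the silhouette score. Finally, the loss in Theorem 5 is measured against the partition to be recovered. A loss computed from heuristic labels certifies agreement with those labels only.

## A Proofs of Section 4

### A.1 Proof of Lemma 1

We begin with the plurality argument.

**Lemma 6.** *Let $h\ge0$ and $\kappa>0$. Split the size of each block $A\in\mathcal P_h$ into nonnegative masses $\mathrm{red}(A)$, $\mathrm{blue}(A)$ and $\mathrm{grey}(A)$, with $\mathrm{red}(A)\,\mathrm{blue}(A)=0$. Suppose that distinct blocks satisfy*

$$|A||A'|\big(d(A,A')-h\big)\ge\kappa\,\mathrm{red}(A)\,\mathrm{blue}(A').\tag{1}$$

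*Extend the masses additively to unions of blocks. Then every $X\in\mathcal P_{h+\kappa/9}$ satisfies*

$$\min\big(\mathrm{red}(X),\mathrm{blue}(X)\big)\le\mathrm{grey}(X).$$

*Proof.* Both sides of (1) are additive in each argument, so (1) holds for disjoint unions of blocks. The conclusion holds for the blocks of $\mathcal P_h$. Consider the first merge, of $X$ and $Y$, whose result violates it.

The two groups cannot both have $\mathrm{red}\le\mathrm{grey}$, and they cannot both have $\mathrm{blue}\le\mathrm{grey}$. After exchanging their names if necessary,

$$\mathrm{red}(X)>\mathrm{grey}(X)\ge\mathrm{blue}(X),\qquad\mathrm{blue}(Y)>\mathrm{grey}(Y)\ge\mathrm{red}(Y).$$

Hence $\mathrm{red}(X)>|X|/3$ and $\mathrm{blue}(Y)>|Y|/3$. By (1), the merge has height greater than $h+\kappa/9$. ∎

To prove Lemma 1, put $\kappa_j=\sigma(8/9)^j$ and $h_j=\sigma-\kappa_j$, so that $h_{j+1}=h_j+\kappa_j/9$. We give each block of $\mathcal P_{h_j}$ a colour, red or blue, and a weight $w\in[0,1]$. Points inherit the colour of their block. A point is *miscoloured* if it is blue and in $C$, or red and outside $C$. We maintain three properties:

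- Blocks of opposite colours satisfy $d(A,A')\ge h_j+\kappa_jw(A)w(A')$.
- The sum $G_j=\sum_A|A|(1-w(A))$ is at most $3^j|O|$.
- At most $(3^j-1)|O|$ points are miscoloured.

For $j=0$, colour every point correctly. Give weight $0$ to the points of $O$ and weight $1$ to the others.

For the inductive step, give a block $A$ mass $w(A)|A|$ in its own colour and make the remainder grey. Then (1) holds by the first property and (F1). Colour $X\in\mathcal P_{h_{j+1}}$ red if $\mathrm{blue}(X)\le\mathrm{grey}(X)$, and blue otherwise. Let $f(X)$ be the fraction of its mass that has the chosen colour. Lemma 6 gives

$$|X|\big(1-f(X)\big)\le2\,\mathrm{grey}(X).$$

The left side also bounds the number of points of $X$ that change colour. So at most $2G_j$ points change colour, which gives the third property.

Set $w(X)=\max\{0,(3f(X)-1)/2\}$. Then $1-w\le\frac32(1-f)$, so $G_{j+1}\le3G_j$.

Finally, take new blocks $X,X'$ of opposite colours, with weights $w,w'$. If $ww'=0$, the first property is (F1). Otherwise (1) gives

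$$d(X,X')\ge h_j+\kappa_j\frac{(1+2w)(1+2w')}9=h_{j+1}+\kappa_{j+1}\frac{w+w'+2ww'}4\ge h_{j+1}+\kappa_{j+1}ww'.$$

This completes the induction. Let $J$ be the first index with $h_J\ge h$. The third property gives $M(h)\le M(h_J)\le3^J|O|$. Lemma 1 follows because $(9/8)^{J-1}\le\sigma/(\sigma-h)$ and $(9/8)^{10}>3$. ∎

### A.2 Proof of Theorem 2

Fix $C$ and a tolerance $\theta\in(0,1/4]$. Call a block $X$ *inner* if $|X\setminus C|\le\theta|X|$, *outer* if $|X\cap C|\le\theta|X|$, and *mixed* otherwise. The definition of $M$ gives

$$\sum_{X\text{ mixed}}|X|\le\frac{M(h)}\theta,\qquad\sum_{X\text{ not inner}}|X\cap C|\le\frac{M(h)}\theta,\qquad\sum_{X\text{ inner}}|X\setminus C|\le M(h).\tag{2}$$

Given $\eta>0$, an inner block $A$ and an outer block $Y$ of $\mathcal P_h$ form a *risky pair* if $d(A,Y)<h+\eta$.

**Lemma 7.** *Let $d$ take values in $[0,2]$ and let $Q\ge0$. Suppose that at every height $h\ge0$ at least one of the following holds:*

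- *(a) the inner blocks, apart from a largest one, have total size at most $Q$;*
- *(b) some family of blocks of total size at most $Q$ contains a member of every risky pair.*

*Then some node $X$ satisfies $|X\triangle C|\le KQ$, where $K$ depends only on $\theta$ and $\eta$.*

*Proof.* Suppose that (b) holds at $h$. Make the mixed blocks and the blocks of the family entirely grey. Make the remaining inner blocks red and the remaining outer blocks blue. Lemma 6 applies with $\kappa=\eta$.

If $X\in\mathcal P_{h+\eta/9}$ has $\mathrm{blue}(X)\le\mathrm{grey}(X)$, then $|X\setminus C|$ is at most $2\,\mathrm{grey}(X)$ plus the contribution of its red blocks to $M(h)$. Otherwise the symmetric bound holds for $|X\cap C|$. By (2),

$$M(h+\eta/9)\le(1+2/\theta)M(h)+2Q.$$

Apply this at $h=0,\eta/9,2\eta/9,\dots$ until (a) holds. This takes at most $18/\eta+1$ steps, since only one block remains when $h>2$. At that height $M(h)\le K'Q$, with $K'$ depending only on $\theta,\eta$.

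If an inner block exists, (a) and (2) show that a largest one differs from $C$ in at most $Q+(1+1/\theta)M(h)$ points. If none exists, then $|C|\le M(h)/\theta$, and any leaf in $C$ will do. ∎

To prove Theorem 2, take $\theta=m/48$, $\eta=m/2$ and $Q=|O|/\theta$. Call a block *clean* if at most a fraction $\theta$ of it lies in $O$. The other blocks have total size at most $Q$.

If at most one inner block is clean, (a) holds. Otherwise, let $A$ be a clean inner block, $A'$ another one, and $Y$ a clean outer block. A uniform triple from $A\times A'\times Y$ is covered by the margin hypothesis with probability at least $1-6\theta$. Therefore

$$d(A,Y)-d(A,A')\ge m(1-6\theta)-12\theta\ge m/2.$$

By (F1), the pair $(A,Y)$ is not risky. So (b) holds, with the blocks that are not clean as the family, and Lemma 7 gives the bound.

For the last assertion, take four groups $C',C'',D',D''$ of $N$ points each, with distance $0$ inside each group. Let $C=C'\cup C''$ and $D=D'\cup D''$. Set the distance to $1$ between $C'$ and $C''$ and between $D'$ and $D''$, and to $1+1/(2N)$ between $C$ and $D$. Add one outlier at distance $0$ from $C'\cup D'$ and at distance $2$ from the rest.

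The margin is $1/(2N)$. At height $0$ the four groups form, and the outlier joins $C'$ or $D'$. The next merge unites $C'$, $D'$ and the outlier, at height $(N+\frac12)/(N+1)<1$. Every node therefore differs from $C$ in at least $N$ points. ∎

### A.3 Proof of Theorem 3

Constants in this subsection depend only on $r,\lambda,s$. Define angles $\vartheta,\varphi\in(0,\pi/2)$ by $\cos\vartheta=\cos^2\varphi=1-r$. Then

$$s_2(r)=1-\cos2\vartheta,\qquad s_1(r)=1-\cos\varphi\cos(\varphi+\vartheta).$$

For a cluster $C$ with $|C|\ge2$, let $B_C$ count the bad pairs that meet $C$. Note that $\sum_CB_C\le2B$.

**Step 1: from bad pairs to outliers.** We find a constant $\sigma\in(r,\lambda)$ and sets $O_C$ that satisfy the hypothesis of Lemma 1, with

$$|O_C|\le6B_C/|C|\ \text{ if }s>s_2(r),\qquad|O_C|\le K\sqrt{B_C}\ \text{ if }s>s_1(r).\tag{3}$$

Suppose that $s>s_2(r)$. Let $O_C$ consist of the points of $V$ that form bad pairs with at least $|C|/3$ points of $C$. Then $|O_C|\le6B_C/|C|$. If $x\in C\setminus O_C$ and $y\notin C\cup O_C$, some $z\in C$ has $d(x,z)\le r$ and $d(y,z)\ge s$. The angle between $g(x)$ and $g(y)$ is thus at least $\arccos(1-s)-\vartheta>\vartheta$, which provides $\sigma$.

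For the second bound we use the following inequality. If $s_1(r)<1$ and $(u,v)$ is a random pair of unit vectors, then

$$\|\mathbb Eu\|^2\ge1-r\ \text{ and }\ \mathbb E\langle u,v\rangle\ge1-r\quad\Longrightarrow\quad\langle\mathbb Eu,\mathbb Ev\rangle\ge1-s_1(r).\tag{4}$$

To prove it, write $\|\mathbb Eu\|=\cos\varphi'$ with $0\le\varphi'\le\varphi$. Let $\cos\psi$, with $\psi\in[0,\pi]$, be the component of $\mathbb Ev$ along $\mathbb Eu$. Cauchy–Schwarz applied to the centred vectors gives

$$\cos\vartheta\le\mathbb E\langle u,v\rangle\le\cos\varphi'\cos\psi+\sin\varphi'\sin\psi=\cos(\psi-\varphi').$$

So $\psi\le\varphi+\vartheta$, which is less than $\pi/2$ because $s_1(r)<1$. Hence $\cos\varphi'\cos\psi\ge\cos\varphi\cos(\varphi+\vartheta)$, proving (4).

Now suppose that $s>s_1(r)$. Choose $\xi>0$ so that $\sigma=r+\xi$ satisfies $\sigma<\lambda$ and $s_1(\sigma)<s-\xi$. Take a maximal matching among the pairs $(x,y)$ with $x\in C$, $y\notin C$ and $d(x,y)<\sigma$. Let $q$ be its size and $O_C$ its set of endpoints. Maximality gives the hypothesis of Lemma 1.

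If $q>0$, let $(u,v)$ be the embeddings of a uniform matched pair. Counting bad pairs among the matched points gives

$$\|\mathbb Eu\|^2\ge1-r-4B_C/q^2,\qquad\langle\mathbb Eu,\mathbb Ev\rangle\le1-s+B_C/q^2.$$

Also $\mathbb E\langle u,v\rangle>1-\sigma$. If $4B_C/q^2\le\xi$, this contradicts (4) with $\sigma$ in place of $r$. Thus $q\le2\sqrt{B_C/\xi}$, proving (3).

**Step 2: assembling a cluster.** Put $e_C=|O_C|+B_C/|C|$. Call $C$ *recoverable* if $e_C\le c|C|$, where $c>0$ is a sufficiently small constant. We show that a recoverable $C$ has a block $X_C\in\mathcal P_\lambda$ with

$$|X_C\triangle C|\le Ke_C\le|C|.\tag{5}$$

Set $h=(r+\sigma)/2$, $\gamma=\min(h-r,\,s-\lambda)$ and $\theta=\gamma/8$. Lemma 1 gives $M(h)\le K_0e_C$. By (2), the total size $I$ of the inner blocks of $\mathcal P_h$ is at least $|C|/2$ when $c$ is small.

Let $A,A'$ be distinct inner blocks, and let $\beta$ be the fraction of pairs in $A\times A'$ that are bad and lie inside $C$. Then

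$$h\le d(A,A')\le r+2(2\theta+\beta),$$

so $\beta\ge\gamma/4$. Let $A_0$ be a largest inner block. At least $I(I-|A_0|)/2$ pairs join distinct inner blocks, so $I-|A_0|\le16B_C/(\gamma|C|)$. Together with (2), this gives $|A_0\triangle C|\le K_1e_C$. In particular, $W=A_0\cap C$ has at least $|C|/2$ points when $c$ is small.

Now follow the ancestors $A_i=A_{i-1}\cup Y_i$ of $A_0$ that are formed below height $\lambda$. Suppose that $W$ makes up at least a fraction $1-\theta$ of each of $A_0,\dots,A_{i-1}$. For $l\le i$,

$$d(W,Y_l)\le\frac{\lambda}{1-\theta}\le s-\frac\gamma2.$$

So at least a fraction $\gamma/2$ of the pairs in $W\times Y_l$ have distance less than $s$. Each such pair is bad or has its second point in $C$. The sets $Y_l$ are disjoint, and therefore

$$\frac\gamma2|W|\sum_{l\le i}|Y_l|\le B_C+|W|\,|C\setminus A_0|.$$

This gives $|A_i\setminus W|\le K_2e_C$, with $K_2$ independent of $i$ and $c$. For small $c$, the supposition holds for $A_0$ and passes to $A_i$. Induction proves (5).

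**Step 3: counting errors.** Put $S=\sum_{|C|\ge2}|C|e_C$. Call a positive pair in $C$ *lost* unless $C$ is recoverable and both points lie in $X_C$. By (5), a recoverable cluster has at most $K|C|e_C$ lost pairs. Any other cluster has at most $|C|^2\le|C|e_C/c$. So there are $O(S)$ lost pairs, and they include all positive pairs separated by the cut.

A block $X_C$ contains at most $|X_C|\,|X_C\setminus C|\le2K|C|e_C$ negative pairs. In any other block, (F2) shows that at least a fraction $1-\lambda/s$ of the pairs have distance less than $s$. Each of these is bad or lost. Hence $E=O(B+S)$.

If $s>s_2(r)$, then (3) gives $S\le14B$. If $s>s_1(r)$, then (3), Cauchy–Schwarz and $\sum_{|C|\ge2}|C|^2\le4P$ give $S=O(B+\sqrt{BP})$. In every regime, (F2) also gives $E\le P+(P+B)/(1-\lambda/s)$. This proves the upper bounds.

**Step 4: lower bounds.** For part 1, take a cluster of $N$ identical vectors, and two singleton clusters placed at one vector orthogonal to it. Then $B=E=1$. Choosing the least $N$ with $\binom N2\ge1/\varepsilon$ gives $E/P\ge\varepsilon/3$.

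For part 2, work on a circle. One cluster has $N$ points at angle $0$ and one point $x$ at angle $\vartheta$. A singleton $y$ lies at angle $2\vartheta$. Since $s\le s_2(r)$, the only bad pair is $\{x,y\}$. After merging the identical points, the algorithm may merge $x$ with $y$ at height $r$. Then $E\ge N$, whether or not the last merge occurs below $\lambda$. Choosing the least $N$ with $\binom{N+1}2\ge1/\varepsilon$ gives $E/P=\Omega(\sqrt\varepsilon)$.

For part 3, let $e_0,\dots,e_N$ be orthonormal, put $\psi=\min(\varphi+\vartheta,\pi/2)$, and set

$$x_i=\cos\varphi\,e_0+\sin\varphi\,e_i,\qquad y_i=\cos\psi\,e_0+\sin\psi\,e_i\qquad(1\le i\le N).$$

The $x_i$ form one cluster and each $y_i$ is a singleton. For $i\ne l$,

$$d(x_i,y_i)\le r=d(x_i,x_l),\qquad d(y_i,y_l)\ge d(x_i,y_l)=\min(s_1(r),1)\ge s.$$

So $B=N$ and $P=\binom N2$. The algorithm may first merge all pairs $\{x_i,y_i\}$. The resulting groups are equidistant, so $\mathcal P_\lambda$ consists either of these pairs or of one block. In both cases $E\ge P$. Letting $N\to\infty$ finishes the proof. ∎

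### A.4 Proof of Proposition 4

For single linkage, place two clusters of $N$ points at angles $0$ and $\pi/2$. Join them by a fixed chain of singletons with consecutive distances below $\lambda$. The cut has one block, so $E\ge N^2\ge P$, while $B=O(N)$.

For complete linkage, choose $J\ge1$ so that $a=2^{-J}\pi/4$ satisfies $1-\cos2a\le r$. One cluster has $N$ points at each of the angles $\pm a$. Add singletons at $\pm2^ia$ for $1\le i\le J$.

Suppose that the two central groups span $[a,2^ia]$ and $[-2^ia,-a]$, with $i<J$. Each can absorb the next singleton on its side at angle $(2^{i+1}-1)a$. Every other merge needs an angle of at least $2^{i+1}a$. By induction, the two halves meet only in the last merge, at height $1>\lambda$. Thus $E\ge N^2\ge P/2$, while $B=O(N)$. ∎

### A.5 Proof of Theorem 5

For $k\ge3$, put $j=k-2$ and $\zeta=1-(1-1/j)m_k$. Direct calculation gives

$$2m_k-1=\frac{j+1}{5j+3},\qquad4-6m_k=\frac{2j}{5j+3},\qquad\zeta=\frac{2(j+1)^2}{j(5j+3)}.$$

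Consequently, with $w_0=2(2m_k-1)/\zeta>0$,

$$(4-6m_k)+4(1-2m_k)w+\zeta w^2=\zeta(w-w_0)^2.\tag{6}$$

For $k=2$ we have $4-6m_k=0$. These identities give both directions of the theorem.

**Lemma 8.** *Let $\delta=m-m_k>0$ and $m'=m-\delta/4$. Let $(u,v)$ be a random pair of unit vectors with means $\mu,\nu$. Suppose that*

$$\|\mu\|^2\le1-h+\delta/4,\qquad\langle\mu,\nu\rangle\le\min(\|\mu\|^2,\|\nu\|^2)-m'.$$

*If $k\ge3$, suppose also that some vector $\bar z$ satisfies*

$$\langle\mu,\bar z\rangle\le\|\mu\|^2-m',\qquad\langle\nu,\bar z\rangle\le\|\nu\|^2-m',\qquad\|\bar z\|^2\le\zeta.$$

*Then $1-\mathbb E\langle u,v\rangle\ge h+\delta/2$.*

*Proof.* Put $\rho=(\|\mu\|^2+\|\nu\|^2)/2$, and suppose that $\rho<1-m_k$. Since $m'\ge m_k$, we get $\|\mu+\nu\|^2\le4\rho-2m_k<4-6m_k$. This is impossible for $k=2$. For $k\ge3$ we also have $\langle\mu+\nu,\bar z\rangle\le2(1-2m_k)$. Then (6) gives $\|\mu+\nu+w_0\bar z\|^2<0$, which is again impossible.

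So $\rho\ge1-m_k$. The covariance $\mathbb E\langle u-\mu,v-\nu\rangle$ is at most the mean of the two variances, which is $1-\rho\le m_k$. Hence

$$\mathbb E\langle u,v\rangle\le\|\mu\|^2-m'+m_k\le1-h-\delta/2.\qquad∎$$

**Step 1: from the loss to triples.** Call $(x,x',y)$ a *violation* if $d(x,y)<d(x,x')+m$. Since $m\le1$, a random triple that is a violation with probability at most $t$ satisfies

$$\mathbb E\,d(x,y)\ge\mathbb E\,d(x,x')+m-3t.\tag{7}$$

For $a\ne b$, let $N_{ab}$ count the violations in $C_a\times C_a\times C_b$. Define

$$t_{ab}=\frac{N_{ab}}{n_a^2n_b},\qquad t_a=\frac1{k-1}\sum_{b\ne a}t_{ab},\qquad T=\frac1k\sum_at_a.$$

Excluding $x=x'$ cannot lower the fraction of violations, because if $(x,x,y)$ is a violation then so is every $(x,x',y)$. A training sample with $i$ violating negatives has loss at least $\log(1+ie^{-m/\tau})\ge(i/p)\ell(m)$, by concavity. Each cluster supplies the anchor with probability at least $(1-\alpha)/k$. Therefore

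$$T\le\frac{\mathcal L}{(1-\alpha)\ell(m)}.$$

It suffices to prove $1-\mathrm{DP}\le KkT^{1/3}$. Set $\delta=m-m_k$, $\theta=\delta/100$ and $\eta=\delta/4$. We may assume $kT^{1/3}\le\theta$, since otherwise $K=1/\theta$ works.

**Step 2: covering the risky pairs.** Fix $C=C_a$. For each $b\ne a$, choose a number

$$Q_b>\theta^{-1}\Big((N_{ab}+N_{ba})^{1/3}+n_a\sqrt{t_a}+n_b\sqrt{t_b}\Big),\tag{8}$$

and put $Q=2\theta^{-2}\sum_{b\ne a}Q_b$. We verify the hypothesis of Lemma 7.

Suppose that both (a) and (b) fail at a height $h$. There are then at least two blocks, so $h\le2$. Assign nonnegative weights to the risky pairs, with total weight $q$ as large as possible, subject to each block $X$ carrying weight at most $|X|$. Every risky pair contains a block whose constraint is tight, and these blocks have total size at most $2q$. Since (b) fails, $q>Q/2$.

Spread the weight of each risky pair $(A,Y)$ uniformly over $A\times Y$. This defines a measure $F$ on $V\times V$ of mass $q$, with three properties:

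- Each marginal gives every point mass at most $1$.
- Conditionally on $x\in A$, the point $x$ is uniform on $A$ and independent of $y$.
- The mean of $d$ under $F$ is less than $h+\eta$.

Discard the pairs with $y\in C_a$. They have mass at most $\theta q$. Split the rest into the restrictions $F_{A,b}$ to $A\times C_b$. Call $F_{A,b}$ *heavy* if its mass is at least $Q_b$. For each $b$, let $F_b$ be the sum of the $F_{A,b}$ that are not heavy, and discard it if its mass is below $Q_b/\theta$. In total we have discarded mass at most $2\theta q$.

We claim that the mean of $d$ is at least $h+\delta/2$ on every heavy $F_{A,b}$ and every retained $F_b$. After normalization, both marginals of such a piece give each point probability at most $1/Q_b$.

*Heavy pieces.* Draw $(x,y)$ from $F_{A,b}$, and independently draw $x'$ uniformly from the union of the other inner blocks. This union has more than $Q\ge Q_b$ points, since (a) fails. The three points are independent, and each of $x,x'$ lies outside $C_a$ with probability at most $\theta$. So a violation has probability at most $2\theta+N_{ab}/Q_b^3\le3\theta$. By (7) and (F1),

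$$\mathbb E\,d(x,y)\ge h+m-9\theta\ge h+\delta/2.$$

*Retained pieces $F_b$.* We apply Lemma 8 to the embeddings of a pair drawn from $F_b$, whose means we call $\mu,\nu$. To check its hypotheses, draw $x,x'$ from the first marginal and $y,y'$ from the second, all independently.

The points $x,x'$ lie in the same block with probability at most $\theta$. Given two distinct blocks, their mean distance is at least $h$. Hence

$$\|\mu\|^2=1-\mathbb E\,d(x,x')\le1-h+2\theta.$$

As above, each of $(x,x',y)$ and $(y,y',x)$ is a violation with probability at most $3\theta$. By (7),

$$\langle\mu,\nu\rangle\le\min(\|\mu\|^2,\|\nu\|^2)-m+9\theta.$$

If $k\ge3$, let $z$ be an independent uniform point of a uniformly chosen cluster other than $C_a,C_b$, and put $\bar z=\mathbb Eg(z)$. The triple $(x,x',z)$ is a violation with probability at most

$$2\theta+\frac{k-1}{k-2}\cdot\frac{n_a^2t_a}{Q_b^2}\le3\theta.$$

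The bound $3\theta$ holds in the same way for $(y,y',z)$. So (7) gives $\langle\mu,\bar z\rangle\le\|\mu\|^2-m+9\theta$, and likewise for $\nu$.

It remains to bound $\|\bar z\|$. For $k=3$ we have $\|\bar z\|^2\le1=\zeta$. For $k\ge4$, (7) shows that the centroids of distinct clusters $C_c,C_{c'}$ have inner product at most $1-m+3t_{cc'}$. The mean of $t_{cc'}$ over distinct $c,c'\notin\{a,b\}$ is at most $k(k-1)T/(j(j-1))\le6T\le6\theta$. Thus

$$\|\bar z\|^2\le1-(1-1/j)(m-18\theta)\le\zeta.$$

Since $9\theta\le\delta/4$, Lemma 8 applies and proves the claim.

The mean of $d$ under $F$ is therefore at least $(1-2\theta)(h+\delta/2)>h+\delta/4=h+\eta$, a contradiction.

**Step 3: summing over clusters.** Lemma 7 now gives a node $X_a$ with $|X_a\triangle C_a|\le K\sum_{b\ne a}Q_b$. There are finitely many nodes, so we may let each $Q_b$ decrease to the right side of (8). Hölder's inequality gives

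$$\sum_{a\ne b}N_{ab}^{1/3}\le\Big(\sum_{a\ne b}t_{ab}\Big)^{1/3}\Big(\sum_{a,b}n_a\sqrt{n_b}\Big)^{2/3}\le(k^2T)^{1/3}\big(n\sqrt{kn}\big)^{2/3}=nkT^{1/3}.$$

Also $k\sum_an_a\sqrt{t_a}\le nk^{3/2}T^{1/2}\le nkT^{1/3}$, because $kT^{1/3}\le1$. Hence

$$\sum_a|X_a\triangle C_a|\le KnkT^{1/3},\tag{9}$$

with $K$ depending only on $\delta$.

**Step 4: from nodes to purity.** For distinct $x,x'\in C_a$, let $x\vee x'$ be the smallest node containing both. Fix $y\in X_a\setminus C_a$. Let $Z_0=\{y\}\subset Z_1\subset\cdots$ be its ancestors, and put $c_i=|Z_i\cap C_a|$. Exactly $2c_{i-1}(c_i-c_{i-1})$ ordered pairs have $x\vee x'=Z_i$. Since $|Z_i|\ge c_{i-1}$,

$$\sum_{x\ne x'}\frac{\mathbf 1\{y\in x\vee x'\}}{|x\vee x'|}\le2\sum_i(c_i-c_{i-1})=2n_a.$$

If $x,x'\in X_a$, then $x\vee x'\subseteq X_a$. Summing over $y$, and counting every other pair as entirely impure, shows that the expected fraction of $x\vee x'$ outside $C_a$ is at most

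$$\frac{2|X_a\setminus C_a|}{n_a-1}+\frac{2|C_a\setminus X_a|}{n_a}\le\frac{4|X_a\triangle C_a|}{n_a}.$$

Averaging with weights $n_a/n$ and using (9) proves part 1.

**Step 5: the matching example.** Now let $m=m_k$. There are vectors $\mu,\nu,z_1,\dots,z_{k-2}$ with

$$\|\mu\|^2=\|\nu\|^2=1-m,\qquad\langle\mu,\nu\rangle=\langle\mu,z_c\rangle=\langle\nu,z_c\rangle=1-2m,$$

$$\|z_c\|^2=1,\qquad\langle z_c,z_{c'}\rangle=1-m\quad(c\ne c').$$

To see this, we check that the prescribed Gram matrix is positive semidefinite. It has eigenvalue $m$ on $(1,-1,0,\dots,0)$, and on the vectors of sum zero supported on the last $k-2$ coordinates. On the orthogonal complement, its quadratic form is the homogeneous form of (6) if $k\ge3$, and zero if $k=2$.

Take orthonormal vectors $e_1,\dots,e_N$ orthogonal to all of these. Let $C_1$ consist of the unit vectors $x_i=\mu+\sqrt m\,e_i$, and $C_2$ of the unit vectors $y_i=\nu+\sqrt m\,e_i$. Each remaining cluster consists of two copies of one $z_c$. For $i\ne l$,

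$$d(x_i,x_l)=d(y_i,y_l)=d(x_i,y_i)=m,\qquad d(x_i,y_l)=d(x_i,z_c)=d(y_i,z_c)=2m,$$

and distinct $z_c$ are at distance $m$.

Every negative is farther from the anchor than the positive by at least $m$, unless it is the anchor's matched partner. A sample contains such a partner with probability at most $p/N$, and its loss is then at most $\log(1+p)$. So

$$\mathcal L\le\ell(m_k)+\frac pN\log(1+p).$$

After the identical copies merge, the smallest distance is $m$, and the algorithm may merge all pairs $\{x_i,y_i\}$ first. Every later node contains equally many points of $C_1$ and $C_2$. Hence $\mathrm{DP}\le\frac12+k/N$. Taking $N$ large proves part 2.

This failure does not depend on ties. Take new orthonormal vectors $e_i'$, and replace $x_i$ and $y_i$ by $\sqrt{1-\xi}\,x_i+\sqrt\xi\,e_i'$ and $\sqrt{1-\xi}\,y_i+\sqrt\xi\,e_i'$. For small $\xi>0$ the same merges are forced, and the loss changes by an arbitrarily small amount. ∎
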